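\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\begin{document}

\title{On the rate at which secure network coding with uniform wiretap sets becomes hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies secure unicast over acyclic networks with unit capacity links, where every node may generate keys and any $z$ links may be wiretapped. We show that the secrecy capacity is $0$, $1$, or at least $1+1/(z+1)$, and that minimum cut computations tell which case holds. The gap above one is exact for $z=1$ and has the right order for large $z$. In contrast, for every fixed rational $R>1$, the $K$-unicast problem reduces in polynomial time to deciding whether a network of min-cut $\lceil R\rceil$ has secrecy capacity at least $R$, where $z$ is part of the input. With $z$ part of the input, this question is therefore solvable in polynomial time for $R\le1$ and undecidable for every rational $R>1$.
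\end{abstract}

\section{Introduction}
In secure network coding, a source sends a message across a network and must hide it from an eavesdropper who observes some unknown links. In the uniform setting, all links have unit capacity and any $z$ of them may be observed. Cai and Yeung \cite{cy} showed that if only the source is randomized, the secrecy capacity is the min-cut minus $z$, when this is positive. Chaudhuri et al.~\cite{cle} considered a single key-generating node other than the source. When every node may generate keys, the problem is much harder. Following hardness results for restricted wiretap sets or unequal capacities \cite{cg,cui}, Huang, Ho, Langberg and Kliewer \cite{hhlk,hhlk18} reduced the $K$-unicast problem to deciding whether a uniform network with $z=1$ has secrecy capacity $K$. Both the rate and the min-cut in their reduction grow with the instance. Rate one, on the other hand, is known to be governed by undirected connectivity; see Jain \cite{jain}, and \cite{rrt,ando} for related models.

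This paper asks how far the rate in the reduction of \cite{hhlk} can be lowered, and answers the question for acyclic networks when $z$ is part of the input. Theorem~\ref{gap} shows that a secrecy capacity larger than one is at least $1+1/(z+1)$, and gives a cut condition for when this happens. Theorem~\ref{hard} shows that every fixed rational rate $R>1$ is as hard as the $K$-unicast problem, already at the least possible min-cut $\lceil R\rceil$. By a theorem of Yashfe \cite{yashfe}, every such rate is undecidable. For example, one can test in polynomial time whether the capacity exceeds $1$, but no algorithm tests whether it reaches $1.001$, even for min-cut two. Theorem~\ref{tight} shows that the least capacity above one is $3/2$ for $z=1$ and $1+\Theta(1/z)$ in general.

Our reduction pays for its low rate with a number of wiretaps that grows with the instance, so it does not contain the result of \cite{hhlk}. Some payment is necessary: by Theorem~\ref{gap}, rate $R>1$ is easy whenever $z+1\le1/(R-1)$.

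The last part of our construction is the key cancellation structure of \cite{hhlk}, which builds on \cite{cg}. To run it at a fixed rate we need links of capacity $O(1/K)$, although no uniform network has secrecy capacity strictly between $0$ and $1$. The new ingredient is a gadget that forces keys to fill all but a prescribed fraction of a link. The code behind Theorem~\ref{gap} is a vector version of the random flow used at rate one (see \cite{ando}), and we analyze it with the min-max formula for non-commutative rank \cite{fr,iqs}.

\section{Model}
A network is a directed acyclic graph $\mathcal G$, possibly with parallel links, with a source $S$ and a destination $D$. The source may have incoming links. We assume that every node has a path to $D$, since other nodes are useless. In a code of length $n$ and rate $R$, each link carries $n$ bits and $S$ holds a uniform message $M$ of $\lfloor nR\rfloor$ bits. Every node has independent private randomness, which we may take to be finite. It sends functions of this randomness, of its incoming signals and, in the case of $S$, of $M$. We write $X(A)$ for the signals on a set $A$ of links and $Y$ for the signals entering $D$.

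Perfect, strong and weak secrecy require that $I(M;X(A))$ be $0$, $o(1)$ and $o(n)$, respectively, whenever $|A|\le z$. The secrecy capacity $C$ is the supremum of the rates of secure codes with vanishing error probability. All our codes are perfectly secret and all our converses use only weak secrecy, so the results hold under each requirement.

A $K$-unicast problem is an acyclic network $\mathcal N$ of unit capacity links with pairs $(S_i,T_i)$, $i=1,\dots,K$. It is \emph{feasible} if, for every $\eta>0$, all pairs can communicate simultaneously at rate $1-\eta$ with vanishing error probability.

Our constructions use three elements. A \emph{public link} is a single link. A \emph{private link} is a bundle of $z+1$ parallel links. By additive secret sharing, it can carry one unit of rate so that any $z$ of its links show only fresh randomness. A \emph{key between $u$ and $v$} is a new node with private links to $u$ and $v$.

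\section{Main Results}
\subsection{Rates close to one}
We first describe the linear codes used throughout. Let $W$ be a vector space over a finite field of characteristic two, and assign a subspace $G_e\subseteq W$ to each link $e$. For $v\ne D$, let $G_v$ be the sum of the subspaces on the links leaving $v$. The assignment is \emph{admissible} if $G_S=W$ and $G_e\subseteq G_v$ whenever $e$ enters $v\neq D$. A \emph{flow of value $w$} is a choice of $x_e\in G_e$ whose sum over the links incident with $v$ is $w$ for $v=S$ and is $0$ for $v\notin\{S,D\}$. A set $A$ of links is \emph{avoidable} if every $w\in W$ is the value of a flow that vanishes on $A$.

\begin{lemma}\label{flow}
Given an admissible assignment with $\dim G_e\le\ell$ for all $e$, there is a zero-error code of rate $\dim W/\ell$ in which link $e$ carries an element of $G_e$, and $X(A)$ is independent of $M$ for every avoidable $A$.
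\end{lemma}
\begin{proof}
Let $M\in W$. In topological order, each node other than $D$ chooses its outputs uniformly among the solutions of its equation for a flow of value $M$. Solutions exist by admissibility, and their number does not depend on the inputs. So the signals form a uniformly random flow of value $M$, and the inputs of $D$ sum to $M$. Adding a flow of value $w+w'$ that vanishes on $A$ maps the flows of value $w$ bijectively to those of value $w'$ and preserves $X(A)$.
\end{proof}

For a subgraph $\mathcal H$, let $\lambda(\mathcal H)$ be the size of a minimum $S$--$D$ cut when directions are ignored, and let $\lambda(\mathcal H)=0$ if $S\notin\mathcal H$. Let $\mathcal G_e$ be obtained by deleting the link $e$ and then every node that has no directed path to $D$.

\begin{theorem}\label{gap}
Consider an acyclic network with unit capacity links, any $z$ of which can be wiretapped.
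\begin{enumerate}
\item If $\lambda(\mathcal G)\le z$, then $C=0$.
\item If $\lambda(\mathcal G)>z$ and $\lambda(\mathcal G_e)\le z$ for some link $e$, then $C=1$.
\item If $\lambda(\mathcal G_e)>z$ for every link $e$, then $C\ge1+1/(z+1)$.
\end{enumerate}
In particular, for $R\le 1+1/(z+1)$ one can decide in polynomial time whether $C\ge R$.
\end{theorem}
\begin{proof}
\emph{Cases 1 and 2.} If $\lambda(\mathcal G)>z$, take $G_e=W=\mathbb F_2$ for all $e$. An undirected $S$--$D$ path is a flow of value $1$, so Lemma~\ref{flow} gives the known bound $C\ge1$.

For the upper bounds we adapt the usual argument for secret key agreement \cite{maurer}. Let $\lambda(\mathcal G_e)\le z$. If $S\notin\mathcal G_e$, then $e$ is a directed cut and $C\le1$. Otherwise split $\mathcal G_e$ into a side containing $S$ and a side containing $D$, joined by a set $A$ of at most $z$ links. Let $\alpha$ consist of $M$ and the randomness of the first side, and let $\beta$ be the randomness of the second side. Every link of $\mathcal G$ that enters a node of $\mathcal G_e$ is either $e$ or a link of $\mathcal G_e$.

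Let $A_1$ consist of the links of $A$ that are not downstream of $e$. Each signal in $A_1$ is a function of the earlier signals in $A_1$ and one of $\alpha,\beta$. Conditioning on such a signal cannot increase the mutual information between $\alpha$ and $\beta$, so $I(\alpha;\beta|X(A_1))=0$. Now append $X(e)$ to $\alpha$ or $\beta$, according to the side that contains the head of $e$. The resulting variables satisfy $I(\alpha';\beta'|X(A_1))\le n$. Conditioning on the remaining signals of $A$ one at a time, as before, gives
\[
I(M;Y|X(A))\le I(\alpha';\beta'|X(A))\le n .
\]
By Fano's inequality and secrecy, $C\le1$. The same argument on $\mathcal G$, with no link $e$, proves Case 1.

\emph{Case 3.} Call a node $v\ne D$ \emph{wide} if it has two link-disjoint paths to $D$, and \emph{narrow} otherwise. The source is wide, since it belongs to every $\mathcal G_e$. The \emph{root} of a link $f$ is the last link common to all paths that start with $f$ and end at $D$. Links with the same root form a \emph{class}. The class with root $e$ is disjoint from $\mathcal G_e$.

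By Menger's theorem, the paths from a narrow node to $D$ have a common link. The last such link is the root of every link incident with that node. So all links at a narrow node are in one class. A wide node has outgoing links in two different classes, namely the first links of two disjoint paths.

Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$. Let $V$ be the $\mathbb F$-space with a basis vector $1_v$ for each wide node $v$, and put $1_D=0$. Fix $A$ with $|A|\le z$. For a class $c$, consider the labelings of $c\setminus A$ by elements of $\mathbb F$ that sum to zero at every narrow node. Their vectors of sums at the wide nodes form a subspace $V_c\subseteq V$. By hypothesis some undirected $S$--$D$ path avoids $c\cup A$. Cutting this path at its wide nodes shows that
\begin{equation}\label{omit}
1_S\in\sum_{c'\ne c}V_{c'}\qquad\text{for every class }c .
\end{equation}

For a subspace $B\subseteq V$, let $\sigma(B)=\sum_c\dim\big((V_c+B)/B\big)$. We claim that
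\begin{equation}\label{twice}
\sigma(B)\ge2\dim(V/B)-z .
\end{equation}
Each link of $A$ lowers $\sigma(B)$ by at most one, so it suffices to prove $\sigma(B)\ge 2\dim(V/B)$ for empty $A$. From each wide node $v$, follow two outgoing links of different classes until a wide node or $D$ is reached. This gives, in two different spaces $V_c$, a vector $1_v+1_{v'}$ with $v'$ later than $v$ in a fixed topological order. For exactly $\dim(V/B)$ nodes $v$, the vector $1_v$ lies outside the span of $B$ and the later basis vectors. Within each class, the vectors obtained from these nodes are triangular, hence independent, modulo $B$. This proves (\ref{twice}).

Next, let
\[
\phi(B)=(z+2)\dim B+(z+1)\sigma(B).
\]
Some minimizer of $\phi$ contains $1_S$. To see this, suppose $1_S\notin B$, and put $B'=B+\sum_cV_c$ and $p=\dim(B'/B)$. The images of the $V_c$ in $V/B$ do not form a direct sum, since otherwise (\ref{omit}) would make every component of the image of $1_S$ zero. Hence $\sigma(B)\ge p+1$, and with (\ref{twice}),
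\[
(z+1)\sigma(B)\ge z(p+1)+(2p-z)=(z+2)p .
\]
As $\sigma(B')=0$, this says that $\phi(B')\le\phi(B)$. Moreover $1_S\in B'$.

We now use the min-max formula for non-commutative rank \cite{fr}, \cite[Sec.~1.2]{iqs}. Let $\mathcal B$ be a linear space of linear maps $U\to U'$ between finite-dimensional $\mathbb F$-spaces, and let
\[
\mu=\min_{U_0\subseteq U}\big(\dim U-\dim U_0+\dim\mathcal BU_0\big),
\]
where $\mathcal BU_0$ is the span of the images of the subspace $U_0$. The formula states that for some $k\ge1$, and hence for all its multiples, $\mathcal B\otimes\mathbb F^{k\times k}$ contains a map of rank $k\mu$.

Take $U=\bigoplus_cV_c\otimes\mathbb F^{z+1}$ and $U'=V\otimes\mathbb F^{z+2}$. Let $\mathcal B$ consist of the maps $\sum_c\iota_c\otimes T_c$, where $\iota_c$ is the inclusion of $V_c$ and the $T_c$ are arbitrary matrices. For every $U_0$ there is a $B$ with $\mathcal BU_0=B\otimes\mathbb F^{z+2}$ and $U_0\subseteq\bigoplus_c(V_c\cap B)\otimes\mathbb F^{z+1}$. Therefore $\mu\ge\min\phi$. So there are $k(z+2)\times k(z+1)$ matrices whose column spaces $G_c\subseteq W=\mathbb F^{k(z+2)}$ satisfy
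\begin{equation}\label{rank}
\dim\sum_cV_c\otimes G_c\ge k\min\phi .
\end{equation}
Let $B\ni1_S$ be a minimizer. The image of $\sum_cV_c\otimes G_c$ in $(V/B)\otimes W$ has dimension at most $k(z+1)\sigma(B)$. By (\ref{rank}), its intersection with $B\otimes W$ has dimension at least $k(z+2)\dim B$, and so is all of $B\otimes W$. In particular $1_S\otimes W\subseteq\sum_cV_c\otimes G_c$. This means that $A$ is avoidable when each link of class $c$ is assigned $G_c$.

Finally, take one $k$ that works for every $A$. The conditions (\ref{rank}), and the conditions $G_c+G_{c'}=W$ for $c\ne c'$, are finitely many nonempty Zariski-open conditions on the matrices. So they hold simultaneously for some matrices, whose entries lie in a finite subfield. We restrict to that subfield. The assignment is admissible, because $G_v=W$ at wide nodes and all links at a narrow node have the same subspace. Lemma~\ref{flow} gives rate $(z+2)/(z+1)$.
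\end{proof}

\subsection{Every fixed rate above one}
The network of our reduction has a \emph{backbone}. This is a sequence of nodes running from $S$ on the left to a node $S'$ on the right, in which each node is joined to the next by two public links. Each such pair of links is a \emph{stage}.

A \emph{route} across the stages between backbone nodes $L$ and $L'$ consists of new nodes $v_1,\dots,v_j$, called \emph{relays}, and a key between each two consecutive members of $L,v_1,\dots,v_j,L'$. A \emph{bus} is a directed path of public links through relays of different routes, taken in the left-to-right order of these routes. Its final link, which leaves the last relay, is its \emph{output}. Outputs go to $D$ unless stated otherwise.

\begin{dfn}
A \emph{ladder of height $\tau\ge0$} occupies $\tau$ consecutive stages, numbered $\tau,\dots,1$ from left to right. It has buses $1,\dots,m$, where $m=\tau+3$. Stage $t$ is crossed by a \emph{short route}, whose only relay is on bus $t$, and by a route $\rho_t$, whose relays are on buses $t+1,\dots,m$ in that order. The ladder may also have a \emph{bridge} $\rho_0$. This is a route with relays on buses $1,\dots,m$ in that order, across some stages immediately to the right of the ladder.
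\end{dfn}

The idea is as follows. The message can pass a stage secretly only with the help of keys relayed along the routes. At rate $1+\epsilon$ the short route supplies at most one unit of key, and the excess must come from $\rho_t$ or from a bridge. The excesses of different stages accumulate on the upper buses. Bridges let us adjust the total to a value that is not a multiple of $\epsilon$.

Let $R=1+\epsilon$ with $\epsilon\in(0,1]$ rational; larger rates are treated at the end of the proof of Theorem~\ref{hard}. Given a $K$-unicast problem $\mathcal N$, delete the links from which no $T_i$ can be reached, and then the isolated nodes that are not terminals. By adding a bounded number of pairs, each joined by its own link, we may assume that $\ell=K/\epsilon$ is an integer. Note that $\ell\ge K$.

Put $r=K+1$, $x_1=0$, $x_2=K-1$ and $\tau_1=\beta_1=\ell$. For $2\le s<r$, put
\[
\beta_s=1,\qquad \tau_s=\lceil(\ell-x_s)/K\rceil,\qquad x_{s+1}=x_s+\tau_sK-\ell .
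\]
Then $0\le x_s<K$ for all $s$, and $x_r\equiv-1-(K-1)\ell\equiv\ell-1\pmod K$. So $\tau_r=(\ell-1-x_r)/K$ is a nonnegative integer, and
\begin{equation}\label{arith}
x_s+\tau_sK=\ell+\beta_sx_{s+1}\quad(s<r),\qquad x_r+\tau_rK=\ell-1 .
\end{equation}

\begin{dfn}
The network $\mathcal G(\mathcal N,R)$ consists of a backbone, the nodes of $\mathcal N$, the destination $D$, and the following.
\begin{enumerate}
\item A \emph{hub}, with a private link from $S'$, a public link to $D$, and a key between it and $D$.
\item For $i=1,\dots,K$, nodes $A_i$ and $B_i$, private links $(S',A_i)$ and $(T_i,B_i)$, a public link $(A_i,B_i)$, and a key between $A_i$ and $S_i$.
\item A thin link $e_i$ from $B_i$ to $D$ for each $i$, and a thin link in place of each link of $\mathcal N$.
\end{enumerate}
A \emph{thin link} $e$ from $u$ to $v$ consists of a node $p_e$, public links $(u,p_e)$ and $(p_e,v)$, a key between $u$ and $v$, and $r$ consecutive ladders of its own, numbered $r,\dots,1$ from left to right. Ladder $s$ has height $\tau_s$. For $s<r$, the bridge of ladder $s+1$ crosses the leftmost $\beta_s$ stages of ladder $s$. Ladder $1$ has no bridge. In ladder $r$, the output of bus $m-1$ goes to $p_e$, and the outputs of buses $m-2$ and $m$ go to the hub. The backbone is formed by the stages of all thin links, one thin link after another. We let $z$ be the number of public links.
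\end{dfn}

The network is acyclic, has min-cut two, and has polynomial size for fixed $R$.

To analyze the ladders, consider weakly secure codes whose rates tend to $R$ and whose error probabilities tend to zero. We measure information in units of $n/\ell$ bits. Then a public link has entropy at most $\ell$, and
\begin{equation}\label{basic}
I(M;Y)\ge\ell+K-o(1),\qquad I(M;X(A))=o(1)\quad\text{for every set $A$ of public links}.
\end{equation}

Fix a thin link $e$ from $u$ to $v$, and one of its ladders. Let $a$ be the signal on $(u,p_e)$ and let $X_j$ be the output of bus $j$. Let $k_{t,j}$ be the randomness of the relay of $\rho_t$ on bus $j$, together with that of the key node following it on $\rho_t$. In ladder $r$ we make two changes: $X_{m-1}$ denotes the signal on $(p_e,v)$, and $k_{0,m-1}$ also includes the randomness of $p_e$. For $0\le t\le\tau$, define
\[
\Xi_t=(k_{t',j}:t'\le t<j<m),\qquad \kappa_t=(k_{t',m-1}:t'\le t),\qquad X_{>t}=(X_{t+1},\dots,X_{m-1}).
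\]
Let $\Omega_t$ consist of $M$ and all randomness in the network outside $\Xi_t$. Let $Z_t$ consist of $a$ and the signals on the bus links that enter the relays of $\rho_t$. The amount of key relayed by the buses above $t$ is measured by
\[
u_t=I(\Omega_t;\kappa_t\,|\,Z_t,X_{>t}).
\]
If there is no bridge, then $\Xi_0$ is empty and $u_0=0$.

\begin{lemma}\label{ladder}
Assume (\ref{basic}). In every ladder, $u_\tau\le H(X_{m-1}|a)\le\ell$, and
\begin{equation}\label{step}
K\le u_t-u_{t-1}+u_0'+o(1)\qquad(1\le t\le\tau).
\end{equation}
Here primes refer to the ladder whose bridge crosses stage $t$. Primed terms are omitted if there is no such ladder.
\end{lemma}
\begin{proof}
The nodes contributing to $\Xi_t$ can influence only the relays of $\rho_0,\dots,\rho_t$ on buses $t+1,\dots,m$, the hub, $p_e$, and the nodes downstream of $p_e$. So $Z_t$ and $X_1,\dots,X_t$ are functions of $\Omega_t$. Also, $(\kappa_t,X_{>t+1})$ is a function of $(Z_t,\Xi_t)$, and hence is independent of $\Omega_t$ given $Z_t$. Therefore
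\begin{align}
u_t&\le I(\Omega_t,X_{t+1};\kappa_t|Z_t,X_{>t+1})\nonumber\\
&=I(X_{t+1};\kappa_t|\Omega_t,X_{>t+1})\le H(X_{t+1}|\Omega_t,X_{>t+1}).\label{noise}
\end{align}
We have $X_{>\tau}=(X_{m-2},X_{m-1})$, and $\kappa_\tau$ is independent of $(\Omega_\tau,X_{m-2})$. Hence
\[
u_\tau\le I(\Omega_\tau,X_{m-2},X_{m-1};\kappa_\tau)=I(X_{m-1};\kappa_\tau|\Omega_\tau,X_{m-2})\le H(X_{m-1}|a),
\]
which is the first claim.

Now fix a stage $t$. Define the \emph{past} to be the backbone nodes to its left, together with the relays and key nodes of all routes that end at those nodes. Let $P$ be the signals on the public links leaving the past. These include the bus signals in $Z_t$ and $Z_0'$. Split $M$ and the randomness of the network into three independent parts:
\begin{itemize}
\item $\Lambda$ consists of $M$, the randomness of the past, and that of the first key node of each route crossing stage $t$;
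\item $\Xi$ is the union of $\Xi_{t-1}$, $\Xi_t$ and $\Xi_0'$;
\item $\Theta$ is the rest.
\end{itemize}
Then $P$ is a function of $\Lambda$. Except through $P$, the variables $\Lambda$ and $\Xi$ act outside the past only on the buses of the present ladder and the primed ladder, and on $p_e$. None of these has a path to $u$, so $a$ is a function of $(P,\Theta)$. It follows that $\Theta$ is independent of $(\Lambda,\Xi)$ given $(P,a)$. Moreover $(M,X_{>t},X'_{>0})$ is a function of $(\Lambda,\Xi,a)$. Thus $E=(P,a,X_{>t},X'_{>0},\Theta)$ satisfies
\begin{equation}\label{secret}
I(M;E)=I(M;P,a,X_{>t},X'_{>0})=o(1),
\end{equation}
because the signals in the middle expression are all on public links.

Next, $Y$ is a function of $(E,X_t,\kappa_t,\kappa'_0)$. Indeed, $X_1,\dots,X_{t-1}$ are functions of $\Theta$, the output $X_m$ is a function of $(P,\kappa_t,\Theta)$, and $X'_{m'}$ is a function of $(P,\kappa'_0,\Theta)$. So all $X_j$ and $X_j'$ are determined, and together with $(P,\Theta)$ they determine $Y$. By (\ref{basic}), (\ref{secret}) and the chain rule,
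\[
\ell+K-o(1)\le I(M;X_t|E)+I(M;\kappa_t|E,X_t)+I(M;\kappa'_0|E,X_t,\kappa_t).
\]
We bound the three terms in turn.
\begin{itemize}
\item The pair $(M,E)$ is a function of $(\Omega_{t-1},X_{>t})$. By (\ref{noise}), $H(X_t|M,E)\ge u_{t-1}$. So the first term is at most $\ell-u_{t-1}$.
\item The variable $E$ contains $(Z_t,X_{>t})$, and the rest of $(M,E,X_t)$ is a function of $\Omega_t$. So the second term is at most $u_t$.
\item The variable $E$ contains $(Z'_0,X'_{>0})$, and the rest of $(M,E,X_t,\kappa_t)$ is a function of $\Omega'_0$. So the third term is at most $u'_0$.
\end{itemize}
This proves (\ref{step}).
\end{proof}

\begin{theorem}\label{hard}
Fix a rational $R>1$. From any $K$-unicast problem one can construct, in polynomial time, an integer $z$ and an acyclic network with unit capacity links and min-cut $\lceil R\rceil$ such that the secrecy capacity against $z$ wiretapped links is at least $R$ if and only if the $K$-unicast problem is feasible.
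\end{theorem}
\begin{proof}
First let $R\le2$, and take $\mathcal G(\mathcal N,R)$.

``$\Rightarrow$''. Suppose $C\ge R$, so that (\ref{basic}) holds for some sequence of codes. Fix a thin link $e$, and write $u_t^{(s)}$ for the quantities of its ladder $s$. Summing (\ref{step}) over the stages of ladder $s<r$ gives
\[
u_0^{(s)}+\tau_sK\le\ell+\beta_su_0^{(s+1)}+o(1).
\]
By (\ref{arith}) and induction, $u_0^{(s)}\ge x_s-o(1)$ for all $s$. Summing over ladder $r$ then gives $u^{(r)}_{\tau_r}\ge\ell-1-o(1)$. Write $a_e$ and $y_e$ for the signals on $(u,p_e)$ and $(p_e,v)$. By the first claim of Lemma~\ref{ladder},
\begin{equation}\label{thin}
I(a_e;y_e)\le\ell-H(y_e|a_e)\le1+o(1).
\end{equation}

Let $\nu_e$ be the randomness of $p_e$, of the relays on the bus that feeds $p_e$, and of the key nodes adjacent to these relays. Then $y_e$ is a function of $(a_e,\nu_e)$, and the $\nu_e$ are independent of each other. Apart from $y_e$, the variable $\nu_e$ influences only the last three buses of ladder $r$ and the hub. So each thin link acts as a channel with its own noise.

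Let $b_i$ be the randomness of the key node between $A_i$ and $S_i$. Let $c_i$ and $d_i$ be the signals on $(A_i,B_i)$ and $(T_i,B_i)$. Then $Y$ consists of the bus outputs $\Gamma$ that go to $D$, the signals $\Phi$ that $D$ receives from key nodes, the signals $y_{e_1},\dots,y_{e_K}$, and the output of the hub. By (\ref{basic}),
\begin{align*}
\ell+K-o(1)&\le I(M;Y|\Gamma,c_i)\\
&\le I(M;\Phi,y_{e_i}|\Gamma,c_i)+\sum_{j\ne i}I(a_{e_j};y_{e_j})+\ell .
\end{align*}
The second line is the chain rule, with the hub taken last. It uses that $\nu_{e_j}$ is independent of the tuple formed by $M,\Gamma,c_i,\Phi,a_{e_j}$ and the $y_{e_{j'}}$ with $j'\ne j$.

Now $(\Phi,y_{e_i})$ is a function of $(c_i,d_i)$ and of randomness independent of $(M,\Gamma,c_i,d_i)$. Furthermore, $b_i$ is the only randomness that influences both $(M,\Gamma,c_i)$ and $d_i$. With (\ref{thin}), these facts give
\begin{equation}\label{demand}
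1-o(1)\le I(M;d_i|\Gamma,c_i)\le I(M,\Gamma,c_i;d_i)\le I(b_i;d_i).
\end{equation}

It remains to turn (\ref{thin}) and (\ref{demand}) into a code for $\mathcal N$. Fix a large $n$ and run $J$ independent copies of the part of the code that lies in $\mathcal N$, regarding its links as noisy channels. Give each $S_i$ an independent random codebook, with entries distributed as $b_i$ and rate just below $I(b_i;d_i)$. Let $S_i$ use the codeword of its message in place of the $J$ copies of $b_i$. Averaged over the codebooks, the $J$ copies are i.i.d.\ with the original distribution. So $T_i$, which computes $d_i$, decodes by joint typicality with vanishing error as $J\to\infty$.

By the reverse Shannon theorem \cite{bsst,cuff}, a finite memoryless channel with i.i.d.\ input can be simulated using shared randomness and a noiseless link of any rate above its input-output mutual information. The total variation error in the joint law of input and output tends to zero. Replace the channels by such simulations one at a time, in reverse topological order, so that the input of the channel being replaced is still i.i.d. The error probability still vanishes. Now fix the codebooks and all remaining randomness at values for which the error is at most its average. We obtain a deterministic code for $\mathcal N$. By (\ref{thin}) and (\ref{demand}), the ratio of its message lengths to its link loads is at least $1-o(1)$ as $n\to\infty$. Hence $\mathcal N$ is feasible.

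``$\Leftarrow$''. Add a fictitious link from $S'$ to $D$. We first apply Lemma~\ref{flow}, and then use $\mathcal N$ to implement this link. Let $W=W_0\oplus W'$ over $\mathbb F_2$, with $\dim W_0=\ell$ and $\dim W'=K$. Let $W_1\subset W_0$ have dimension $\ell-1$. Assign
\begin{itemize}
\item $W_0$ and $W'$ to the two links of each stage, and $W'$ to the fictitious link;
\item $W_0$ to the links from $S'$ to the hub and from the hub to $D$, and to the links of the key between the hub and $D$;
\item $W_1$ to the links $(u,p_e)$ and $(p_e,v)$ of each thin link, and to the links $(T_i,B_i)$.
\end{itemize}
Here each private link is treated as one link.

For the ladders $s=r,\dots,1$ of each thin link, in that order, choose a decomposition $W=U\oplus Q$ with $\dim U=\ell$, and independent subspaces $\Delta_0,\dots,\Delta_\tau$ of $U$. We take $\dim\Delta_0=x_s$. For $t\ge1$ we take $\dim\Delta_t=K-x_{s+1}$ if a bridge crosses stage $t$, and $\dim\Delta_t=K$ otherwise. By (\ref{arith}), we can arrange the following:
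\begin{itemize}
\item for $s=r$, we have $U=W_0$ and $\sum_t\Delta_t=W_1$;
\item for $s<r$, we have $\sum_t\Delta_t=U$, and $Q$ contains the space $\Delta_0'$ of ladder $s+1$.
\end{itemize}
For $t\geq1$, let $U_t$ be a complement of $\Delta_t$ in $U$ that contains the other $\Delta_{t'}$. Let $Q_t$ be a complement of $\Delta'_0$ in $Q$ if a bridge crosses stage $t$, and let $Q_t=Q$ otherwise. Then $U_t\oplus Q_t$ has dimension $\ell$, and
\begin{equation}\label{split}
W=(U_t\oplus Q_t)\oplus\Delta_t\oplus\Delta_0',
\end{equation}
where the last summand is omitted if no bridge crosses the stage. Assign $U_t\oplus Q_t$ to bus $t$ and to the key links of its short route. Assign $\sum_t\Delta_t$ to the last three buses, and $\Delta_t$ to the key links of $\rho_t$ for $0\le t\le\tau$. All remaining links get the zero space. This assignment is admissible.

The set of all public links is avoidable. Indeed, if the same vector is placed on all key links of a route, the sums at its relays and key nodes are zero. So the route acts as a link between its ends. Send $w\in W$ across each stage along the routes, split according to (\ref{split}). The component on a bridge is the same for all stages it crosses, provided we use one complement $Q_t$ for all of them. From $S'$, send the $W'$ component over the fictitious link. Send the $W_0$ component to the hub and on through the key between the hub and $D$. This flow vanishes on every public link.

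Now take a code for $\mathcal N$ of length $J$ and rate $1-\eta$. Let $n=J\ell$, and run the linear code $\lfloor(1-\eta)J\rfloor$ times. The fictitious link must carry $K$ strings $w_1,\dots,w_K$, each of $\lfloor(1-\eta)J\rfloor$ bits. Every link assigned $W_1$ or zero has at least $J$ spare bits, which we use as in \cite{hhlk}. The key node between $A_i$ and $S_i$ draws a uniform string $b_i$. Node $S'$ sends $w_i$ to $A_i$, which sends $w_i+b_i$ to $B_i$. The code for $\mathcal N$ delivers $b_i$ to $T_i$, which passes it to $B_i$. Then $B_i$ recovers $w_i$ and sends it to $D$. On each thin link, the spare bits are encrypted with a fresh one-time pad from the key between its ends.

The public links show the signals of the linear code, which are jointly independent of $M$, and strings masked by independent pads. The private links reveal nothing more to $z$ wiretaps. So the code is perfectly secret, its error probability vanishes, and its rate tends to $(1-\eta)R$. Hence $C\ge R$.

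For $R>2$, let $q=\lceil R\rceil-2$. Add $q$ nodes to $\mathcal G(\mathcal N,R-q)$, each with a private link from $S$, a public link to $D$, and a key between it and $D$. Again let $z$ be the number of public links. The min-cut is $\lceil R\rceil$, and one-time pads add $q$ to the achievable rate. Conversely, let $Y$ denote the old inputs of $D$. The new keys are independent of $(M,Y)$, so the new inputs give $D$ at most $qn$ further bits about $M$. Thus $C\ge R$ implies (\ref{basic}), which is all that the proof of ``$\Rightarrow$'' used.
\end{proof}

\begin{corollary}
For every fixed rational $R>1$, no algorithm decides whether $C\ge R$, given $z$ and an acyclic network with unit capacity links and min-cut $\lceil R\rceil$.
\end{corollary}
\begin{proof}
It is undecidable whether an integer vector $h$ lies in the closure of the entropic region \cite[Thm.~1]{yashfe}. We may assume that $h$ is a polymatroid. Chan and Grant \cite[Thm.~2]{cgdual} construct from $h$ an acyclic multi-source multicast problem, with integer rates and capacities, that is asymptotically solvable with vanishing error exactly when $h$ lies in this closure. The reduction from multi-source multicast to multiple unicast \cite{dz} preserves membership in the vanishing-error capacity region \cite{wle}. Splitting links and sessions into units gives a $K$-unicast problem, and Theorem~\ref{hard} applies.
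\end{proof}

\subsection{The size of the gap}
\begin{theorem}\label{tight}
For $z=1$ there is an acyclic network with unit capacity links and $C=3/2$. For all integers $\ell\ge1$ and $z\ge2\ell+5$ there is one with $C=1+1/\ell$.
\end{theorem}
\begin{proof}
For $z=1$, take nodes $A_1,A_2,A_3$, each with a public link to $D$. For $i=1,2$, add a private link $(S,A_i)$ and a key between $A_i$ and $A_3$. Deleting $(A_1,D)$ leaves two link-disjoint undirected $S$--$D$ paths through $A_2$, one of which continues through $A_3$. The link $(A_2,D)$ is symmetric. Deleting any other link leaves a directed path through each of $A_1$ and $A_2$. So $C\ge3/2$ by Theorem~\ref{gap}.

For the converse, let $\alpha$ consist of $M$ and the randomness of $S$, and let $f(\cdot)=I(\alpha;\cdot)$, measured in bits. For $i=1,2$, let $c_i$ be the output of $A_i$ and let $b_i$ be the randomness of its key node. Write $c=(c_1,c_2)$. Then $f(Y)\le n+f(c)$ and $f(Y)\le f(c,b_1,b_2)$, so
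\begin{align*}
2f(Y)&\le n+f(c)+f(c,b_1,b_2)\\
&\le n+f(c,b_1)+f(c,b_2)\\
&\le3n+f(c_2)+f(c_1).
\end{align*}
The second line holds because $b_1$ and $b_2$ are independent given $(\alpha,c)$. The third holds because $b_1$ is independent of $(\alpha,c_2)$ and $b_2$ is independent of $(\alpha,c_1)$. A secure code of rate $R$ has $f(Y)-f(c_i)\ge I(M;Y|c_i)\ge nR-o(n)$. Hence $R\le3/2$.

For the second claim, take a backbone from $S$ to $D$ occupied by a single ladder of height $\ell$, with no bridge. Let $\dim W=\ell+1$, and assign subspaces to the stages and the ladder as in the proof of Theorem~\ref{hard}, with $\Delta_0=0$ and $\dim Q=\dim\Delta_t=1$ for $t\ge1$. Lemma~\ref{flow} gives $C\ge1+1/\ell$.

The proof of Lemma~\ref{ladder} applies to this network with $a$ constant and with $K$ replaced by $\ell(R-1)$. It uses secrecy only in (\ref{secret}). There $P$ consists of two backbone signals and at most $\ell+2$ bus signals, and $X_{>t}$ consists of at most $\ell+1$ signals. So $z\ge2\ell+5$ wiretaps suffice. Summing (\ref{step}) over the $\ell$ stages gives $\ell^2(R-1)\le\ell$, that is, $R\le1+1/\ell$.
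\end{proof}

By Theorems~\ref{gap} and~\ref{tight}, the gap above one has length between $1/(z+1)$ and $(2+o(1))/z$. We have not determined its exact length for $z\ge2$. We also leave open whether rates in $(1+1/(z+1),2]$ can be hard when $z$ is fixed.

\end{document}
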